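# Markov Random Fields on Graphs of Large Girth Are Bethe-Weighted Mixtures of Sum-Product Fixed Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed point of the sum-product algorithm rewrites a distribution in terms of pseudomarginals that are exact on every embedded tree. We determine what such fixed points say about the true distribution on an arbitrary graph of bounded degree and large girth. The interactions may have any sign and any fixed strength, and the graph need not be random. Call a fixed point *pure* if, in its own tree distributions, a typical edge is nearly independent of all distant variables. We prove that the configuration space splits into cells indexed by pure approximate fixed points. The marginals within a typical cell are those of its fixed point, and the mass of the cell is its Bethe partition function, to leading exponential order. Conversely, every pure fixed point accounts for this much mass. The partition function is therefore, to the same order, a sum of Bethe partition functions, as postulated by the cavity method. The main tool is a randomized local update that adds or removes edges while preserving the tree distributions exactly. It shows that the Bethe entropy of a pure fixed point is a true entropy, and that it is attained by a linear-time sampling algorithm.**

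***Index Terms*—Approximate inference, belief propagation (BP), Bethe entropy, cavity method, local algorithms, Markov random fields, reconstruction on trees, reparameterization, sum-product algorithm.**

## I. Introduction

MARGINALS of graphical models are needed in decoding, in statistics and in statistical physics. When the graph has cycles, they are commonly approximated by the *sum-product* or *belief propagation* (BP) algorithm, whose fixed points are the stationary points of the Bethe free energy [2]. Wainwright, Jaakkola, and Willsky [1] described these fixed points without reference to messages: a fixed point refactorizes the original distribution so that the factors on any embedded tree form a distribution with the advertised marginals. The whole error thus comes from the edges left out of the tree. Their error bounds restore those edges in a single step, and can become vacuous on large graphs.

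The error has since been analyzed under various restrictions. It is understood on a single cycle [3], and it can be bounded when the computation tree forgets its boundary conditions [4], [5]. It has an exact loop expansion [6], and for attractive binary models the Bethe partition function is a lower bound [7]. Asymptotic exactness on locally tree-like graphs is known for particular models and parameter ranges [8], [9]. For strong interactions, however, large girth alone does not make BP accurate.

The cavity method [10], [11, Ch. 19] postulates what should be true instead. The distribution is a mixture of states, the states correspond to approximate BP fixed points, and each has a weight given by its Bethe free energy. Parts of this picture have been proved. Dembo and Montanari [12] showed that a distribution on a graph of large girth is described by one approximate fixed point if it has no point-to-set correlations. Coja-Oghlan and Perkins [13], [14] decomposed the distribution on a *random* graph into pieces described by approximate fixed points. Bapst and Coja-Oghlan [15] derived the Bethe formula from nonreconstruction hypotheses, again for random graphs. In ergodic theory, the Bethe entropy is Bowen's $f$-invariant [16], which is an annealed entropy over random graphs; Shriver [17] gave conditions under which it is also the typical entropy. For deterministic graphs, Austin and Podder [18] computed the entropy under strong spatial mixing.

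This paper proves the postulate, including the weights, for every sequence of bounded-degree graphs whose girth tends to infinity. To our knowledge, no earlier result identifies the weights at this level of generality. The main difficulty is to show that a single pure fixed point accounts for its Bethe weight, no less and no more, when nothing is known about the long cycles.

A natural approach is to restore the edges one at a time and repair a sample locally after each, as Efthymiou [19] does for colorings. Purity makes one repair succeed with high probability. But the failures bias the sample, and outside the uniqueness regime this bias may grow. We remove the bias by attaching a sampled computation tree in place of every missing edge. Restoring an edge then becomes an exchange of two branches, which can be carried out by a Metropolis step. The tree seen from each node keeps its distribution exactly, even though some exchanges are rejected. The construction is related to the graph-cover view of the Bethe entropy [20]. Our decomposition also uses the classical backward-martingale construction of extremal Gibbs measures [21, Chs. 7, 12].

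Section II fixes notation and defines pure fixed points. Section III introduces the exchange updates. Section IV derives matching entropy bounds for a single fixed point, with an application to local algorithms. Section V contains the main theorem, and Section VI discusses its scope.

## II. Background

### A. Reparameterization and Tree Distributions

Let $G=(V,E)$ have $N$ nodes, none isolated, and degrees at most $\Delta$, where $\Delta\ge2$. Let $\mathcal X$ be an alphabet of size $m$. We consider

$$p(x)=\frac{\psi(x)}{Z},\qquad \psi(x)=\prod_{s\in V}\psi_s(x_s)\prod_{(s,t)\in E}\psi_{st}(x_s,x_t), \tag{1}$$

where $|\log\psi_s|\le b$ and $|\log\psi_{st}|\le b$. For $\Omega\subseteq\mathcal X^N$, put $Z(\Omega)=\sum_{x\in\Omega}\psi(x)$.

We write $\|\cdot\|$ for total variation distance, $\nu_A$ for the marginal of $\nu$ on $A$, and $\operatorname{av}_e$ for an average over edges. Let $h(q)$ be the binary entropy for $q\le1/2$, and $\log2$ for $q>1/2$. This function is concave and nondecreasing.

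As in [1], $\mathrm{TREE}(G)$ is the set of *pseudomarginals* $T=\{T_s,T_{st}\}$ in which each $T_{st}$ is a distribution with marginals $T_s$ and $T_t$. With $I(T_e)$ denoting the mutual information on the edge $e$, the Bethe entropy and Bethe partition function are

$$H_B(T)=\sum_sH(T_s)-\sum_eI(T_e),$$

$$\log Z_B(T)=H_B(T)+\sum_s\mathbb E_{T_s}\log\psi_s+\sum_e\mathbb E_{T_e}\log\psi_e .$$

Any distribution $\nu$ on $\mathcal X^N$ satisfies

$$\big|\mathbb E_\nu\log\psi+H_B(T)-\log Z_B(T)\big|\le6b\sum_e\|\nu_e-T_e\|. \tag{2}$$

We compare arrays of edge distributions by $d(T,T')=\operatorname{av}_e\|T_e-T'_e\|$.

Put $\varphi_{st}=T_{st}/(T_sT_t)$, with $0/0=0$. A *graph over $G$* is a finite graph $K$ with a homomorphism $u\mapsto\bar u$ to $G$. It carries the weight

$$w_K(x)=\prod_{u}T_{\bar u}(x_u)\prod_{(u,v)\in E(K)}\varphi_{\bar u\bar v}(x_u,x_v). \tag{3}$$

Summing out a leaf deletes it from $K$. Hence, if $K$ is a forest, $w_K$ is a probability distribution with marginals $T$. For a subtree $A$ of $G$, we call $\mu_A^T=w_A$ the *tree distribution*. If $A$ has at least one edge, adding leaves one at a time gives

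$$\|\mu_A^T-\mu_A^{T'}\|\le2\sum_{f\in E(A)}\|T_f-T_f'\|. \tag{4}$$

In the language of [1], a BP fixed point is a $T\in\mathrm{TREE}(G)$ with $w_G\propto p$. In that case $\sum_xw_G(x)=Z/Z_B(T)$. The logarithm of this ratio is the intractable term in the error bounds of [1, Theorem 4].

### B. Pure Fixed Points

Let $B_r(e)$ be the subgraph induced by the nodes within distance $r$ of an endpoint of $e$. Let $\partial_r(e)$ be the set of nodes at distance exactly $r$. If the girth exceeds $2r+2$, then $B_r(e)$ is a tree with at most $2\Delta^r$ edges, and each edge lies in at most $2\Delta^r$ such balls.

For $r\ge1$, let $\pi_e^r(x)$ be the conditional law under $p$ of the two variables on $e$, given the values $x_{\partial_r(e)}$. The array $\pi^r(x)$ consists of the edge beliefs obtained by running BP to depth $r$ from the configuration $x$.

Write $\mu=\mu^T_{B_r(e)}$. Let $\mu'$ be obtained from $\mu$ by resampling $x_{B_{r-1}(e)}$ from $p(\,\cdot\mid x_{\partial_r(e)})$. Define

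$$\delta_e^r(T)=\|\mu-\mu'\|,\qquad \rho_e^r(T)=\big\|\mu_{e\cup\partial_r(e)}-T_e\otimes\mu_{\partial_r(e)}\big\|, \tag{5}$$

and let $\delta^r(T)$ and $\rho^r(T)$ be their averages over $e$.

The *defect* $\delta^r$ measures the failure of $T$ to reparameterize $p$. For positive $T$, it vanishes exactly when $T$ is a BP fixed point, since a positive distribution is determined by its single-site conditionals. The *point-to-set correlation* $\rho^r$ involves only tree distributions, and is nonincreasing in $r$. The triangle inequality gives

$$\mathbb E_{x\sim\mu}\|\pi_e^r(x)-T_e\|\le\delta_e^r(T)+\rho_e^r(T). \tag{6}$$

Thus, when both are small, BP started from a sample of the tree distribution returns to $T$.

A *tree-like sequence* is a sequence of models (1), indexed by $n$, in which $m,\Delta,b$ are fixed while $N$ and the girth tend to infinity.

*Definition 1—Pure Families:* Given a tree-like sequence, finite nonempty sets $\mathcal F_n\subset\mathrm{TREE}(G_n)$ form a *pure family* if

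$$\lim_{n}\max_{T\in\mathcal F_n}\delta^r(T)=0\ \text{ for every }r,\qquad \lim_{r}\limsup_n\max_{T\in\mathcal F_n}\rho^r(T)=0 .$$

The family is *separated* if there is a $\sigma>0$ such that $d(T,T')\ge\sigma$ for all $n$ and all distinct $T,T'\in\mathcal F_n$.

Separation prevents small perturbations of one fixed point from being counted as different fixed points.

## III. Exchange Updates

Throughout this section, fix $T\in\mathrm{TREE}(G)$ and $r\ge1$. Set

$$R=7r\Delta^{2r+1}, \tag{7}$$

and assume that the girth of $G$ exceeds $2R+2$. Updates will be applied only to configurations of positive weight.

### A. The Basic Exchange

Let $K$ be a graph over $G$ with disjoint edges $(s_1,t_1)$ and $(s_2,t_2)$ lying over $e=(s,t)$. Let $K'$ be obtained by replacing them with $(s_1,t_2)$ and $(s_2,t_1)$. Let $U$ be the set of nodes at distance less than $r$ from the four endpoints; this set is the same in both graphs. Given a configuration $x$, let $y$ be its restriction to the complement of $U$, and put

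$$W(y)=\sum_{x_U}w_K(x_U,y),\qquad W'(y)=\sum_{x_U}w_{K'}(x_U,y).$$

The *exchange* is accepted with probability $\min\{1,W'(y)/W(y)\}$. If it is accepted, we replace $K$ by $K'$ and redraw $x_U$ with probabilities proportional to $w_{K'}(x_U,y)$. Otherwise nothing changes. After common factors are canceled, both steps depend on $y$ only through the nodes adjacent to $U$.

*Lemma 1:*

a) An exchange maps the measure $w_K$ to a rejected part bounded by $w_K$ and an accepted part bounded by $w_{K'}$.

b) Suppose that the two edges attach disjoint pendant trees, rooted at $t_1$ and $t_2$, that are isomorphic over $G$. Identify $K'$ with $K$ by swapping these trees. Then the exchange preserves $w_K$.

c) If the two edges lie in disjoint copies of $B_r(e)$ carrying independent samples of $\mu^T_{B_r(e)}$, then the rejection probability is at most $4\rho_e^r(T)$.

*Proof:* The rejected part is $w_K(1-\min\{1,W'/W\})$ and the accepted part is $w_{K'}\min\{1,W/W'\}$. This proves a). The swap in b) interchanges $W$ and $W'$. It therefore turns the accepted part into $w_K\min\{1,W'/W\}$, and the two parts sum to $w_K$.

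For c), split $x_{\partial_r(e)}$ into the parts $Y_s$ and $Y_t$ on the two sides of $e$. Under the tree distribution, $Y_s$, $x_t$, $Y_t$ form a Markov chain. Hence the law of $(Y_s,Y_t)$ is within $\rho_e^r$ of the product of its marginals. The rejection probability is the distance between the laws of the four boundary parts under the two wirings. Each of these laws is within $2\rho_e^r$ of the same fourfold product. □

### B. Joining and Cutting Edges

For $J\subseteq E$, the *padded graph* $G[J]$ consists of the *real* nodes $V$, the edges $J$, and two pendant trees of *auxiliary* nodes for each $(s,t)\notin J$. The tree attached at $s$ is the branch of the computation tree behind $t$: its nodes are the nonbacktracking walks from $s$ that begin with $(s,t)$ and have length at most $2R+1$. The tree attached at $t$ is defined symmetrically. The two attaching edges are called the *stubs* of $(s,t)$. An edge with two auxiliary endpoints is called *remote*.

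A state consists of a set $J$ and a configuration on $G[J]$. A *fresh tree* is a new component carrying an independent sample of its weight (3). We use three operations at $e=(s,t)$.

1) *Join*, for $e\notin J$. Exchange the two stubs of $e$. If this is accepted, $e$ enters $J$. The two pendant trees then form a separate component, which is discarded.

2) *Cut*, for $e\in J$. Add a fresh tree formed by joining the two pendant trees of $e$ at their roots, and exchange its central edge with $e$. If this is accepted, $e$ leaves $J$. Otherwise the fresh tree is discarded.

3) *Refresh*, for a remote edge over $e$. Suppose that its endpoint farther from the real nodes lies over $t$. Add a fresh tree with an edge over $e$ whose $t$-side copies the $t$-side of the remote edge, and whose $s$-side copies that of $B_r(e)$. Exchange the two edges, make the identification of Lemma 1b), and discard the extra component.

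Color the edges greedily with at most $2\Delta^{2r+1}$ colors, so that edges of the same color have disjoint balls $B_r$. A *sweep* visits every edge once, one color after another. At $e$, it refreshes every remote edge over $e$ and then applies one further operation.

- The *joining sweep* starts from $J=\emptyset$ and a sample of the forest distribution $w_{G[\emptyset]}$, and applies joins.
- The *cutting sweep* starts from $J=E$ and a sample of a given distribution $\nu$, and applies cuts. We use it only for positive $T$.

The output of a sweep is the final set $J$ and the configuration $X$ on the real nodes.

### C. Monotonicity and Invariance

For a law $Q$ on states $(J,x)$, put $F(Q)=H(Q)+\mathbb E_Q\log w_{G[J]}(x)$.

*Lemma 2:* For either sweep, with initial law $Q^0$,

$$F(Q^0)\le H(J)+H(X)+\sum_s\mathbb E\log T_s(X_s)+\sum_e\mathbb E\big[1_{\{e\in J\}}\log\varphi_e(X_e)\big]. \tag{8}$$

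*Proof:* By the log-sum inequality, $F$ cannot decrease under a Markov kernel that maps the weights to a measure bounded by the new weights. Adding a fresh tree, discarding a tree component and summing out auxiliary nodes all have this property. So does a refresh, by Lemma 1b).

Just before $e$ is visited, its membership in $J$ is deterministic. Distinct sets $J$ therefore remain distinct after the join or cut, and Lemma 1a) gives the same property for these operations. Finally, sum out the auxiliary nodes and use $H(J,X)\le H(J)+H(X)$. □

Let $A$ be a subtree of a ball $B_R(e)$, and let $v\in A$. There is a unique copy of $A$ in $G[J]$ that lies over $A$ and contains the real node $v$. We call the configuration on this copy the *view of $A$ from $v$*. It equals the real configuration on $A$ whenever $E(A)\subseteq J$.

*Proposition 1—Invariance of Tree Distributions:* Let $e\in E$.

a) After the joining sweep, the view of $B_r(e)$ from each of its nodes has law exactly $\mu^T_{B_r(e)}$, and $\mathbb P(e\notin J)\le4\rho_e^r(T)$.

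b) After the cutting sweep, $\mathbb P(e\in J)\le q_e$, where

$$q_e=4\rho_e^r(T)+\big\|\nu_{B_R(e)}-\mu^T_{B_R(e)}\big\|. \tag{9}$$

*Proof:* See Appendix A. □

The refreshes are what make the views exact. Whether a node sees the real edge $e$ or a remote copy of it depends on earlier rejections, and hence on the configuration. A refresh applies the same kernel to the view in the second case as a join or cut does in the first. It incurs no cost in (8), because it does not change the graph.

## IV. Analysis of a Single Fixed Point

### A. Entropy Bounds

The two sweeps give opposite bounds on the entropy. In both theorems, $R$ is given by (7) and the girth exceeds $2R+2$.

*Theorem 1—Realization:* Let $T\in\mathrm{TREE}(G)$, and let $\nu$ be the law of the output $X$ of the joining sweep. Then

$$\|\nu_A-\mu_A^T\|\le4\sum_{f\in E(A)}\rho_f^r(T) \tag{10}$$

for every subtree $A$ of a ball $B_r(e)$, and

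$$H(\nu)\ge H_B(T)-2\sum_eh\big(4\rho_e^r(T)\big). \tag{11}$$

For fixed $m,\Delta,r$, the sweep uses $O(N)$ local operations.

*Proof:* The bound (10) follows from Proposition 1a) and a union bound. In particular, $X_s$ has law $T_s$.

Let $\eta_e=\mathbb P(e\notin J)$, and let $Y_e$ be the view of $e$ from one of its endpoints. Then $Y_e$ has law $T_e$, and $Y_e=X_e$ when $e\in J$. Since $\mathbb E[1/\varphi_e(Y_e)]\le1$, Jensen's inequality gives

$$\mathbb E\big[1_{\{e\in J\}}\log\varphi_e(X_e)\big]=I(T_e)+\mathbb E\Big[1_{\{e\notin J\}}\log\frac1{\varphi_e(Y_e)}\Big]\le I(T_e)+\eta_e\log\frac1{\eta_e}.$$

Also $H(J)\le\sum_eh(\eta_e)$ and $F(Q^0)=0$. Substituting into (8) and using $\eta\log(1/\eta)\le h(\eta)$ proves (11). □

*Theorem 2—No Excess Entropy:* Let $T\in\mathrm{TREE}(G)$ have all entries at least $\exp(-\kappa)$. For every distribution $\nu$ on $\mathcal X^N$, with $q_e$ as in (9),

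$$H(\nu)\le H_B(T)+\sum_e\big[h(q_e)+5\kappa q_e\big]. \tag{12}$$

*Proof:* Run the cutting sweep from $\nu$. We have $-\kappa\le\log T_s\le0$ and $|\log\varphi_e|\le\kappa$. Charging each node to an incident edge gives

$$F(Q^0)=H(\nu)+\mathbb E_\nu\log w_G\ge H(\nu)-H_B(T)-4\kappa\sum_eq_e .$$

On the right side of (8), the quantity $H(X)+\sum_s\mathbb E\log T_s(X_s)$ is the negative of a divergence. By Proposition 1b), the remaining terms sum to at most $\sum_e[h(q_e)+\kappa q_e]$. □

Neither theorem requires a rate of decay for $\rho^r$, or stability of the BP iteration. Theorem 1 also allows zeros in $T$, and so applies to hard constraints. Taking $A=e$ in (10) shows that $T$ is within $4\rho^r(T)$ of the marginals of a genuine distribution.

Together, the theorems give a meaning to the error term $\log(Z/Z_B)$.

*Corollary 1:* Let $\{T_n\}$ be a pure family of singletons, with entries bounded away from zero. Say that distributions $\nu_n$ *realize* it if $\operatorname{av}_e\|(\nu_n)_{B_k(e)}-\mu^{T_n}_{B_k(e)}\|\to0$ for every $k$. Every realization satisfies

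$$D(\nu_n\,\|\,p)\ge\log Z-\log Z_B(T_n)-o(N),$$

and there is a realization for which equality holds.

*Proof:* We have $D(\nu\|p)=\log Z-H(\nu)-\mathbb E_\nu\log\psi$. For the inequality, apply (2) and Theorem 2, and let $n\to\infty$ and then $r\to\infty$. For equality, apply (2) and Theorem 1 with $r=r_n$ tending slowly to infinity. □

### B. Implications for Local Algorithms

A *factor of i.i.d.* on the regular tree is an automorphism-equivariant function of independent labels. Such processes describe what randomized local algorithms can produce. The question of which tree-indexed Markov chains are factors has been studied mainly for the Ising model [22], [23]. For weak limits of factors, we obtain a result that covers the whole nonreconstruction regime of every reversible chain.

*Corollary 2:* Let $\mu$ be the Markov chain on the $\Delta$-regular tree defined by a symmetric edge distribution on a finite alphabet. If $\mu$ has trivial tail, then it is a weak limit of factors of i.i.d.

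*Proof:* Tail triviality gives $\rho^r\to0$. Fix $r$. Color the edges independently and uniformly with $\chi$ colors, and order each color class by independent labels. Run the joining sweep, skipping every edge whose ball $B_r$ meets that of another edge of the same color. Each operation has bounded range, so the output is a factor of i.i.d.

Appendix A applies without change, with $R=r+(2r+1)\chi$. Hence the views are exact, and an edge ends outside $J$ with probability at most $4\rho^r+2\Delta^{2r+1}/\chi$. Let $\chi\to\infty$ and then $r\to\infty$. □

For the Ising chain with edge correlation $\theta$, the hypothesis is $(\Delta-1)\theta^2\le1$ [24]. The conclusion fails beyond this threshold, by the correlation bound of [25].

## V. Analysis of the Approximation Error

We now turn to the relation between the true distribution and the full collection of pure fixed points.

*Theorem 3—Decomposition With Bethe Weights:* Consider any tree-like sequence.

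a) Every pure separated family satisfies

$$\sum_{T\in\mathcal F_n}Z_B(T)\le Z\exp(o(N)).$$

b) There is a subsequence along which the following holds. For each $\epsilon>0$, there are a pure separated family $\mathcal F_n$ and partitions $\{\Omega_T\}_{T\in\mathcal F_n}$ of $\mathcal X^N$ such that, for all large $n$, the cells satisfying both

$$\operatorname{av}_e\big\|p(\,\cdot\mid\Omega_T)_{B_k(e)}-\mu^T_{B_k(e)}\big\|\le\epsilon\qquad(0\le k\le1/\epsilon) \tag{13}$$

and

$$\Big|\log p(\Omega_T)-\log\frac{Z_B(T)}Z\Big|\le\epsilon N \tag{14}$$

have total probability at least $1-\epsilon$.

*Proof:*

a) Let $\sigma$ be the separation, and fix $\epsilon\in(0,1)$. For a given $r$, the sets

$$\Omega_T=\{x:\ d(\pi^r(x),T)<\sigma/2\},\qquad T\in\mathcal F_n,$$

are disjoint. Let $\nu^T$ be given by Theorem 1 at a depth $r'\ge r$. By (6) and (10),

$$\mathbb E_{\nu^T}\,d(\pi^r(x),T)\le\delta^r(T)+\rho^r(T)+8\Delta^r\rho^{r'}(T).$$

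Choose $r$ large, then $r'$, then $n$. Markov's inequality, (2) and (11) give, for all $T\in\mathcal F_n$,

$$\nu^T(\Omega_T)\ge1-\epsilon,\qquad H(\nu^T)+\mathbb E_{\nu^T}\log\psi\ge\log Z_B(T)-\epsilon N .$$

On the other hand, conditioning on membership in $\Omega_T$ and applying the Gibbs variational inequality gives

$$H(\nu^T)+\mathbb E_{\nu^T}\log\psi\le\log2+\log Z(\Omega_T)+\epsilon\log\frac Z{Z(\Omega_T)} .$$

Since $\Omega_T$ is nonempty, the last logarithm is at most $CN$, with $C=C(m,\Delta,b)$. Thus $Z_B(T)\le2Z(\Omega_T)\exp((C+1)\epsilon N)$. Summing over $T$ proves the claim.

b) See Appendix B. □

Along the subsequence, the two parts combine into the formula

$$\sup_{(\mathcal F_n)}\ \liminf_n\ \frac1N\Big[\log\sum_{T\in\mathcal F_n}Z_B(T)-\log Z\Big]=0, \tag{15}$$

where the supremum is over pure separated families. Moreover, by (13), the true marginals $P$ satisfy

$$d\Big(P,\ \sum_{T\in\mathcal F_n}p(\Omega_T)\,T\Big)\le2\epsilon . \tag{16}$$

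The subsequence serves to fix a common rate of decay for $\rho^r$. At any one accuracy, the decomposition is uniform over all models.

*Corollary 3:* For all $m,\Delta,b$ and $\epsilon>0$ there is a $g$ with the following property. Every model whose size and girth are at least $g$ has a partition $\{\Omega_T\}$, indexed by pseudomarginals, in which (13) and (14) hold on cells of total probability at least $1-\epsilon$. All of these pseudomarginals satisfy $\delta^r(T)+\rho^r(T)\le\epsilon$ for a common $r\ge1/\epsilon$.

*Proof:* A sequence of counterexamples with $g\to\infty$ would contradict Theorem 3b). □

Purity cannot be dropped from part a). For large fixed $\Delta$, random regular graphs supply graphs of arbitrarily large girth in which no cut contains more than $0.9|E|$ edges. On such a graph, take $\psi_s=1$ and $\psi_{st}=\exp(-\beta x_sx_t)$, with $x_s=\pm1$. The symmetric BP fixed point has

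$$\log Z_B=N\log2+|E|\log\cosh\beta,$$

whereas $\log Z\le N\log2+0.8\beta|E|$. For large $\beta$, this exact fixed point overestimates $Z$ by an exponential factor.

A fixed point on a graph of large girth can therefore mislead in two ways. It may be impure, which is a property of its tree distributions alone. Or it may be pure, in which case it correctly describes a genuine state, and the error comes from the other states in (15) and (16). If every pure separated family has subexponential size, then (15) reduces to maximizing $Z_B$ over pure fixed points.

## VI. Discussion

On graphs of bounded degree and large girth, pure approximate fixed points of the sum-product algorithm account for the whole distribution, at every interaction strength. The proof rests on an invariance that complements the one in [1]. Reparameterization changes the tree distributions while preserving the global distribution. Exchange updates change the global distribution while preserving the tree distributions.

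The results have three limitations. First, the fixed points in the decomposition have vanishing defect, and we do not prove that they can be taken to be exact. Second, the weights are determined up to factors $\exp(\epsilon N)$, so the relative masses of states with nearly equal Bethe free energy are not identified. Third, the girth required by Theorems 1 and 2 is exponential in $r$, and the girth in Corollary 3 is obtained by compactness. It remains open whether an analogous formula holds for graphs with many short cycles, with hypertrees in place of trees.

## Appendix A
## Proof of Proposition 1

For a subtree $A\subseteq B_R(e)$, the *state over $A$* consists of $J\cap E(A)$ and the views of $A$ from all of its nodes. Nodes connected within $A$ by edges of $J$ share a copy of $A$. Different such components have disjoint copies.

We first determine the effect of visiting an edge $f=(s,t)$ on the state over $A$. An operation alters only nodes within distance $r-1$ of an edge over $f$, and auxiliary nodes lying behind such an edge. If $B_r(f)$ is disjoint from $A$, the state over $A$ is therefore unchanged.

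Suppose instead that $B_r(f)\subseteq A$. Each copy of $A$ contains exactly one edge over $f$, and only the operation on that edge affects the copy. Let $v$ lie on the $s$-side of $f$. Its view undergoes the exchange of Lemma 1b), in which its $t$-side may be replaced by that of a *partner* configuration on $A$. The partner is determined as follows.

- In a joining sweep, if $v$ is connected to $s$ by edges of $J\cap E(A)$, the partner is the view from $t$.
- In all other cases, including cuts, the partner is fresh. By restricting or extending the fresh tree, we may regard it as an independent sample of $\mu_A^T$.

The same description holds with $s$ and $t$ interchanged.

Next we choose subtrees for which only these two situations occur. Let the colors be $1,\dots,\chi$, and put $A_{\chi+1}=B_r(e)$. Let $A_c$ be the union of $A_{c+1}$ with all balls $B_r(f)$ of color $c$ that meet it. The radius grows by at most $2r+1$ per color, so each $A_c$ is a subtree of $B_R(e)$. Balls of one color are disjoint, so each ball of color $c$ is either contained in $A_c$ or disjoint from it. We follow the state over $A_c$ while color $c$ is being visited, and then restrict it to $A_{c+1}$.

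a) We claim that two properties hold throughout the joining sweep, for the current subtree $A$.

1) Every view of $A$ has law $\mu_A^T$.

2) Split $A$ into parts by deleting the edges not yet visited. Assign to each part the membership in $J$ of its edges and the views from its nodes. The data assigned to different parts are mutually independent.

Both properties hold initially, and both survive restriction to a subtree. Consider a visit to $f=(s,t)$ with $B_r(f)\subseteq A$. It couples only the two parts that it merges, and otherwise uses independent randomness. Property 2) is therefore preserved.

For property 1), let $v$ be on the $s$-side, and condition on the data of its part. These data determine the view from $v$ and the kind of partner that it receives. Since $t$ lies in another part, either kind of partner has conditional law $\mu_A^T$. The view and its partner thus have joint law $\mu_A^T\otimes\mu_A^T$, which is preserved by Lemma 1b). This completes the induction.

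When $e$ is visited, the views from its two endpoints are independent samples of the tree distribution. Lemma 1c) bounds the rejection probability by $4\rho_e^r(T)$.

b) In the cutting sweep, the probability of rejection at $e$ depends on the initial configuration only through its restriction to $B_R(e)$. Suppose first that this restriction has law $\mu^T_{B_R(e)}$. All partners are fresh, so Lemma 1b) preserves property 1), and Lemma 1c) gives the bound $4\rho_e^r(T)$. Changing the initial law to $\nu_{B_R(e)}$ changes the probability by at most the distance between the two laws. □

## Appendix B
## Proof of Theorem 3b)

Let $X$ have law $p$. The symbol $C_k$ denotes constants depending only on $k,m,\Delta$. We shall attach a pseudomarginal to each configuration, show that these pseudomarginals are pure, and group the configurations accordingly.

*1) A Backward Martingale:* Let $\mu^{e,j}$ be the conditional law of the variables in $B_{j-1}(e)$ given all the other coordinates of $X$. Its marginal on $e$ is $\pi_e^j(X)$. It is a Markov random field on a tree, so its marginal on any subtree is the tree distribution of its own edge marginals.

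The vectors $\pi_e^j(X)$ form a backward martingale in $j$. Hence $a_n(j)=\operatorname{av}_e\mathbb E|\pi_e^j(X)|_2^2$ is nonincreasing in $j$. Pass to a subsequence on which $a_n(j)\to a(j)$ for every $j$. Put

$$a(\infty)=\lim_ja(j),\qquad\alpha_j=m\sqrt{a(j)-a(\infty)},$$

so that $\alpha_j\to0$. Choose $l=l_n\to\infty$ so slowly that the balls $B_{2l}(e)$ are trees and $a_n(2l)\to a(\infty)$. By monotonicity, $a_n(l-k)\to a(\infty)$ for each fixed $k$.

Let $f$ be an edge of $B_k(e)$, where $k<j\le l$. Then $B_{j-k-1}(f)\subseteq B_{j-1}(e)\subseteq B_{2l-1}(f)$. Orthogonality of martingale increments gives

$$\mathbb E\big|\mu_f^{e,j}-\pi_f^{2l}(X)\big|_2^2\le\mathbb E\big|\pi_f^{j-k}(X)\big|_2^2-\mathbb E\big|\pi_f^{2l}(X)\big|_2^2 . \tag{17}$$

Taking $k=1$ and $j=l$ shows that the node marginals of $\pi^{2l}(X)$ on adjacent edges disagree by $o(1)$, on average and in expectation.

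All entries of $\pi^{2l}(x)$ are at least some $\gamma=\gamma(m,\Delta,b)\in(0,m^{-2})$. We make this array consistent as follows. Subtract $\gamma$ from every entry. At each node, select the marginal of one incident edge. Move the two marginals of each edge to the selected ones by optimal couplings, and then add $\gamma$ back.

The result is $S(x)\in\mathrm{TREE}(G)$, with entries at least $\gamma$, and $\mathbb E\,d(S(X),\pi^{2l}(X))\to0$. By (4), (17) and the Cauchy–Schwarz inequality, for fixed $0\le k<j$,

$$\limsup_n\operatorname{av}_e\mathbb E\big\|\mu^{e,j}_{B_k(e)}-\mu^{S(X)}_{B_k(e)}\big\|\le C_k\alpha_{j-k}, \tag{18}$$

$$\lim_n\operatorname{av}_e\mathbb E\big\|\mu^{e,l}_{B_k(e)}-\mu^{S(X)}_{B_k(e)}\big\|=0. \tag{19}$$

Pass to a further subsequence on which the law of a uniformly chosen edge entry of $S(X)$ converges weakly, to $\Lambda$ say. This is the subsequence in the theorem.

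*2) Purity:* The two quantities in (5), at depth $k$, are Lipschitz functions of the law on $B_k(e)$, with constants 2 and 3. At the law $\mu^{e,l}_{B_k(e)}$ the first is zero, and the second has expectation $\mathbb E\|\pi_e^k(X)-\pi_e^l(X)\|$. Therefore (19) gives

$$\lim_n\mathbb E\,\delta^k(S(X))=0,\qquad\limsup_n\mathbb E\,\rho^k(S(X))\le\alpha_k . \tag{20}$$

Fix $\zeta\in(0,1)$, to be chosen last. Choose $k_i$ with $\alpha_{k_i}<\zeta4^{-i}$, and put

$$u_i(x)=\rho^{k_i}(S(x))+\sum_{k=1}^i\delta^k(S(x)).$$

By (20), there are $i_n\to\infty$ such that $\mathbb Eu_i(X)\le\zeta4^{-i}$ for $1\le i\le i_n$. By Markov's inequality, the set $\mathcal A_n$ on which $u_i\le2^{-i}$ for all these $i$ has probability at least $1-\zeta$.

Let $\mathcal F_n$ be a maximal $\zeta$-separated subset of $S(\mathcal A_n)$. Since $\rho^k$ is nonincreasing in $k$, this is a pure separated family.

*3) The Partition:* Divide $[0,1]$ into finitely many intervals of length at most $\zeta$, whose interior endpoints are not atoms of $\Lambda$. Let $L(x)$ record the interval containing each edge entry of $S(x)$. For each value of $L$, fix one configuration $x^0$ with that value, and select a member of $\mathcal F_n$ nearest to $S(x^0)$. This defines a map $\widehat T(x)$ that depends only on $L(x)$.

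Put $\Omega_T=\{x:\widehat T(x)=T\}$, and write $\widehat T=\widehat T(X)$. Configurations with the same value of $L$ have values of $S$ within $m^2\zeta$ of each other. Every point of $S(\mathcal A_n)$ is within $\zeta$ of $\mathcal F_n$. Hence

$$\mathbb E\,d(\widehat T,S(X))\le(2m^2+2)\zeta . \tag{21}$$

*4) Insensitivity to Local Resampling:* Fix $j$. Let $\mathcal C$ be any set of edges with disjoint balls $B_j(e)$, and let $O$ be the set of nodes outside $\bigcup_{e\in\mathcal C}B_{j-1}(e)$. We claim that, uniformly in $\mathcal C$,

$$H(\widehat T\mid X_O)=o(N). \tag{22}$$

Let $X'$ be a conditionally independent copy of $X$ given $X_O$. Fix $i$ and an edge $f$. Form $X''$ by taking the values of $X'$ on those balls $B_{j-1}(e)$, $e\in\mathcal C$, that meet $B_i(f)$, and the values of $X$ elsewhere. These balls are conditionally independent given $X_O$, so $X''$ has law $p$. It agrees with $X'$ on $B_i(f)$ and, for large $n$, with $X$ outside $B_{l-1}(f)$. Consequently,

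$$\mathbb E\|\pi_f^i(X')-\pi_f^l(X)\|=\mathbb E\|\pi_f^i(X'')-\pi_f^l(X'')\|=\mathbb E\|\pi_f^i(X)-\pi_f^l(X)\| .$$

It follows that $\limsup_n\mathbb E\,d(\pi^i(X'),S(X))\le\alpha_i$.

Now estimate $L(X)$ by rounding the entries of $\pi^i(X')$. For any $\tau>0$, the expected fraction of wrong entries is asymptotically at most

$$\alpha_i/\tau+\Lambda(\text{points within $\tau$ of an interior endpoint}).$$

This can be made arbitrarily small by choosing $\tau$ and then $i$. Fano's inequality, applied to each entry, gives $H(L(X)\mid X')=o(N)$. Since $H(L(X)\mid X')=H(L(X)\mid X_O)$, the claim (22) follows.

*5) Conditional Marginals:* By the Markov property and the conditional independence of the balls,

$$\sum_{e\in\mathcal C}I\big(X_{B_{j-1}(e)};\widehat T\mid X_{\partial_j(e)}\big)\le\sum_{e\in\mathcal C}I\big(X_{B_{j-1}(e)};\widehat T\mid X_O\big)\le H(\widehat T\mid X_O).$$

The edge set is a union of at most $2\Delta^{2j+1}$ such sets $\mathcal C$. By (22), the average over all edges of the summand on the left tends to zero. By Pinsker's inequality, the law of $X_{B_{j-1}(e)}$ given $\widehat T$ is within $o(1)$ of $\mathbb E[\mu^{e,j}\mid\widehat T]$, on average and in expectation.

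Combine this with (18), (4) and (21), and let $j\to\infty$. For each $k$, we obtain

$$\limsup_n\mathbb E\operatorname{av}_e\big\|p(\,\cdot\mid\Omega_{\widehat T})_{B_k(e)}-\mu^{\widehat T}_{B_k(e)}\big\|\le C_k\zeta . \tag{23}$$

Similarly, (20), (4) and (21) give

$$\limsup_n\mathbb E\,\rho^k(\widehat T)\le\alpha_k+C_k\zeta . \tag{24}$$

*6) Weights:* Let $r\ge1/\epsilon$, with $R$ as in (7). For a nonempty cell $\Omega_T$, put $\nu=p(\,\cdot\mid\Omega_T)$, and let $q(T)$ be the average of the numbers $q_e$ in (9). By (23) and (24),

$$\limsup_n\mathbb E\,q(\widehat T)\le4\alpha_r+C_R\zeta . \tag{25}$$

We have $\log Z(\Omega_T)=H(\nu)+\mathbb E_\nu\log\psi$. Theorem 2 with $\kappa=\log(1/\gamma)$, together with (2) and the concavity of $h$, yields

$$\log Z(\Omega_T)\le\log Z_B(T)+|E|\big[h(q(T))+(5\kappa+6b)\,q(T)\big].$$

Choose $r$ large and then $\zeta$ small, so that the right side of (25) is as small as needed. By Markov's inequality, for large $n$, cells of total probability at least $1-\epsilon/2$ satisfy

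$$q(T)\le\epsilon\quad\text{and}\quad\log Z(\Omega_T)\le\log Z_B(T)+\epsilon N .$$

This gives (13) and the upper bound in (14).

Finally, by part a), the cells with $Z(\Omega_T)<\exp(-\epsilon N)Z_B(T)$ have total probability at most

$$\exp(-\epsilon N)\sum_{T\in\mathcal F_n}\frac{Z_B(T)}Z\le\exp(-\epsilon N+o(N)).$$

This is less than $\epsilon/2$ for large $n$, which gives the lower bound in (14). □
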